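\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}
\begin{frontmatter}

\title{The Worst-Case Price of Bounded History in Adversarial Patrolling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A robot that patrols a graph against a watching intruder benefits from remembering where it has been. A basic way to limit this memory is to let each move depend only on the last $l$ visited vertices. It is known that every finite $l$ can be suboptimal. In this paper we determine the worst-case cost of the restriction, up to a factor polylogarithmic in the penetration times. On any directed graph with $m$ targets and penetration times at most $D$, every strategy can be replaced by one with history length $l$ so that, for each target, the largest success probability of an attack grows by $O(mD\log^3(2D)/l)$. The bound is independent of the size of the graph and holds against an intruder with unlimited memory. The rate $1/l$ cannot be improved, even on a complete graph with three vertices. If several targets can be sensed from one vertex, there are zero-sum settings with loss $\Omega(mD/l)$ for all $l\ge m^2D$. For arbitrary preferences, the leader-follower utility is approached at rate $1/l$ when approximate best responses are allowed, whereas with exact best responses a constant loss can persist for every $l$.
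\end{abstract}

\end{frontmatter}

\section{Introduction}

In adversarial patrolling, a \emph{patroller} commits to a randomized way of moving on a graph. An \emph{intruder}, who knows this strategy, watches the moves for as long as it likes and then attacks a \emph{target}. The attack succeeds unless it is detected within the \emph{penetration time} of the target.

Basilico, Gatti, and Amigoni~\cite{BGA09,BGA12} formulated this game for arbitrary graphs and preferences. They made it finite by letting the patroller's choices depend on the last $l$ vertices, and they described the choice of $l$ as a trade-off between utility and computation. The approach rests on two questions. Does the utility approach that of unrestricted strategies as $l$ grows? If so, how large must $l$ be? In this paper we answer both. We first recall what is known.

\subsection{Memory in Game Theoretical Patrolling Models}

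It is asserted in~\cite{BGA09} that utility stops increasing at some finite length $\overline l$, and that $\overline l=0$ on complete graphs. Br\'azdil \emph{et al.}~\cite{BHKRA} refuted the sufficiency of a finite length: on a complete graph with five vertices, they showed that no strategy with bounded history is optimal. They also proved that optimal strategies exist and that finite automata can implement nearly optimal ones. Ku\v{c}era and Lamser~\cite{KL} showed that such automata are strictly more powerful than bounded histories. Later work has concentrated on strategies with internal states. Kla\v{s}ka \emph{et al.}~\cite{Regstar} proved that they approach the value also under imperfect detection, and John \emph{et al.}~\cite{John} study them as lifted Markov chains.

These approximation results do not cover bounded histories. An automaton can keep a bit, such as the parity of the turn, for ever, and that bit need not be recoverable from any window of recent vertices. Nor is it enough to recover it with high probability, since the intruder can wait for the rare window on which recovery fails. We know of no earlier proof that bounded histories approach the value on all graphs, and of no bound on the rate.

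\subsection{Main Original Contributions}

Let $m$ be the number of targets and $D$ the largest penetration time. Our contributions are the following.
\begin{itemize}
\item We convert any strategy into one with history length $l$, raising the largest success probability of an attack on each target by $O(mD\log^3(2D)/l)$. No assumption is made on the topology.
\item We prove a lower bound of order $1/l$ on a complete graph with three vertices. We also prove a lower bound of order $mD/l$, for $l\ge m^2D$, on graphs of size exponential in $m$ where several targets are sensed from one vertex. Thus, for small $\epsilon$, the worst-case history length needed for accuracy $\epsilon$ is $mD/\epsilon$, up to a factor $O(\log^3(2D))$.
\item We derive the consequences for arbitrary preferences. Bounded histories give approximate leader-follower equilibria, and a finite $\overline l$ does exist when the intruder can be deterred with a positive margin. With zero margin and exact best responses, every finite $l$ can lose a constant.
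\end{itemize}
These results concern the power of strategies. We do not claim an efficient algorithm for computing them.

\subsection{Structure of the Paper}

Section~\ref{S:model} defines the game and states the two main theorems. Section~\ref{S:upper} proves the upper bound and Section~\ref{S:lower} proves the lower bounds. Section~\ref{S:ext} treats arbitrary preferences and other extensions, and Section~\ref{S:concl} concludes.

\section{Problem Formulation and Overview of the Main Results}
\label{S:model}

In this section we describe the setting (Section~\ref{ss:setting}), the game (Section~\ref{ss:game}), and its value (Section~\ref{ss:value}), and then state the results (Section~\ref{ss:summary}).

\subsection{Patrolling Setting}
\label{ss:setting}

As in~\cite{BGA09}, a setting consists of:
\begin{itemize}
\item a finite directed graph $(V,A)$ in which every vertex has a successor and every move takes one turn;
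\item a set $T$ of $m\ge1$ targets, with integer penetration times $1\le d(t)\le D$;
\item a sensing function $S:V\times T\to[0,1]$: on arriving at vertex $a$, the patroller detects an attack on $t$ with probability $S(a,t)$, independently at each turn;
\item values $v_{\mathbf p}(t),v_{\mathbf i}(t)\ge0$ for the patroller and the intruder, and a penalty $\kappa\ge0$ paid by a captured intruder.
\end{itemize}
Sensing is \emph{local} if $T\subseteq V$ and $S(a,t)$ equals $1$ for $a=t$ and $0$ otherwise. In general, the location of a target matters only through $S$. The setting is \emph{zero-sum} if $v_{\mathbf p}=v_{\mathbf i}$ and $\kappa=0$. We write $M=\kappa+\max_t v_{\mathbf i}(t)$.

\subsection{Game Model}
\label{ss:game}

A \emph{history} is a nonempty finite walk. A \emph{strategy} $\sigma$ specifies an initial vertex and, for each history $h$ starting there, a distribution $\sigma(\cdot\mid h)$ over the successors of the last vertex of $h$. A history is \emph{reachable} if it has positive probability. The strategy has \emph{history length $l$} if $\sigma(\cdot\mid h)=\sigma(\cdot\mid h')$ whenever $h$ and $h'$ are reachable and end with the same $l$ vertices.

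For reachable $h$, let $q_\sigma(t,k\mid h)$ be the probability that an attack on $t$ goes undetected during the $k$ turns after $h$. Thus $q_\sigma(t,0\mid h)=1$ and
\begin{equation}
q_\sigma(t,k\mid h)=\sum_b\sigma(b\mid h)\,(1-S(b,t))\,q_\sigma(t,k-1\mid hb).
\label{eq:rec}
\end{equation}
Here and below, terms of probability zero are omitted. The \emph{profile} of $h$ and the \emph{exposure} of $t$ are
\[
p_\sigma(h)=\big(q_\sigma(t,k\mid h)\big)_{t\in T,\,1\le k\le D},
\qquad
\ex_t(\sigma)=\sup_{h\text{ reachable}}q_\sigma(t,d(t)\mid h).
\]

\subsection{Solution Concept}
\label{ss:value}

An attack on $t$ that succeeds with probability $q$ gives the intruder $U_t(q)=q\,v_{\mathbf i}(t)-(1-q)\kappa$ and costs the patroller $q\,v_{\mathbf p}(t)$. Staying out gives and costs nothing. Define
\[
W(\sigma)=\max_tU_t(\ex_t(\sigma)),\qquad W=\inf_\sigma W(\sigma),
\]
and let $W_l$ be the same infimum over strategies of history length $l$. In a zero-sum setting, $W_l-W$ is the price of bounded history.

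These definitions evaluate an attack conditionally on the history that triggers it, as in~\cite{BGA09}. One may instead consider $Z(\sigma)$, the supremum of the intruder's expected utility over all rules for deciding whether, when, and where to attack. A standard argument (cf.~\cite{BHKRA,Regstar}) shows that the values agree.

\begin{prop}
The infimum of $Z$ is $\max\{W,0\}$ over all strategies, and $\max\{W_l,0\}$ over strategies of history length $l$.
\end{prop}
\emph{Proof.} Clearly $0\le Z(\sigma)\le\max\{W(\sigma),0\}$. Rules with a bounded horizon suffice in the supremum, so $Z$ is a supremum of continuous functions on the compact space of strategies. Hence it has a minimizer $\sigma$. Let $\sigma_h$ be the continuation of $\sigma$ after $h$. Since the intruder may wait, $Z(\sigma)$ is at least the expectation of $Z(\sigma_h)$ over the histories of any fixed length. Minimality then forces $Z(\sigma_h)=Z(\sigma)$ for every reachable $h$, and so $W\le W(\sigma)\le Z(\sigma)$.

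Under a strategy of history length $l$, the last $l$ vertices form a finite Markov chain. Almost surely it enters a closed communicating class and visits all its states. The continuation from a state of that class has history length $l$, so at some state of the class an attack pays at least $W_l$. The intruder can wait for that state.\hfill$\Box$

\subsection{Summary of the Main Results}
\label{ss:summary}

Put
\[
s=\lceil\log_2(2D)\rceil,\qquad \varepsilon_l=\frac{1000\,mDs^3}{l}.
\]

\begin{thm}
\label{T:upper}
In any setting, let $\sigma$ be a strategy, let $h_0$ be a $\sigma$-reachable history ending at $a_0$, and let $l\ge1$. There is a strategy $\tau$ of history length $l$, starting at $a_0$, such that:
\begin{enumerate}
\item[(i)] for every $\tau$-reachable $h$, the profile $p_\tau(h)$ is within $\varepsilon_l$, in the maximum norm, of a convex combination of profiles $p_\sigma(h')$ of $\sigma$-reachable histories;
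\item[(ii)] $\|p_\tau(a_0)-p_\sigma(h_0)\|_\infty\le\varepsilon_l$.
\end{enumerate}
In particular, $\ex_t(\tau)\le\ex_t(\sigma)+\varepsilon_l$ for every target $t$, and
\[
0\le W_l-W\le M\varepsilon_l.
\]
\end{thm}

\begin{thm}
\label{T:lower}
The following hold in zero-sum settings with values at most $1$.
\begin{enumerate}
\item[(a)] On the complete graph with loops on three vertices, with local sensing, unit values, and penetration times $1,2,2$, we have $W_l-W\ge\frac1{25(l+4)}$ for all $l\ge1$.
\item[(b)] There is an absolute constant $c_0>0$ such that, for all $m\ge3$ and $D\ge2$, some setting with at most $m$ targets, penetration times at most $D$, and $\{0,1\}$-valued sensing satisfies
\[
W_l-W\ge c_0\frac{mD}{l}\qquad\text{for all }l\ge m^2D.
\]
For $m=3$ the sensing can be local.
\end{enumerate}
\end{thm}

Since $W_l$ is nonincreasing in $l$, part (b) shows that accuracy $\epsilon<c_0/m$ can require $l\ge c_0mD/\epsilon$.

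\section{Finding Nearly Optimal Strategies with Bounded History}
\label{S:upper}

In this section we prove Theorem~\ref{T:upper}. We review the techniques on which we draw (Section~\ref{ss:related}), build the strategy (Section~\ref{ss:construction}), and analyze it (Section~\ref{ss:analysis}).

\subsection{Related Works}
\label{ss:related}

Sharan \emph{et al.}~\cite{Sharan} show that short windows predict a hidden Markov process well \emph{on average}. We need a guarantee after \emph{every} history, but we are free to alter the process. Uniform forgetting is classically obtained from contraction in Hilbert's projective metric~\cite{Birkhoff,AZ}, under mixing assumptions that a patrol need not satisfy. Forgetting can also be imposed by flattening the posterior~\cite{KZ}. The usual estimate of the resulting error grows with the logarithm of the number of hidden states, and here that number grows with the accuracy. We avoid this loss with a flow that flattens at all scales at once, in the spirit of chaining~\cite{Dudley}. This flow is the main new ingredient.

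Two other ingredients are borrowed. Profiles and their discretization are close to the ``characteristics'' of~\cite{BHKRA}. The last step uses Halpern's iteration~\cite{Halpern}, with the kind of rate estimate given by Sabach and Shtern~\cite{SS}. We prove everything that we use.

\subsection{Construction}
\label{ss:construction}

The construction has three steps. First, we represent $\sigma$ by Bayesian updates of a belief over finitely many histories. Second, we perturb the updates so that any two beliefs come within bounded distance after $L$ common moves. Third, we turn this coarse forgetting into exact dependence on the last $2L$ moves.

For $l\le2$ the theorem is trivial, because $\varepsilon_l>1$. Let $l\ge3$ and $L=\lfloor(l-1)/2\rfloor\ge l/4$. Fix an integer $J\ge s+2$ with $2^{1-J}\le m/L$.

\subsubsection{Representing the Strategy by Beliefs}

Profiles lie in $[0,1]^{mD}$. For $0\le j\le J$, partition this cube into nested dyadic \emph{cells} of side $2^{-j}$, called cells of level $j$. For fixed $t$, the sequence $q_\sigma(t,k\mid h)$ is nonincreasing in $k$. The cell of a profile is therefore determined by counting, for each $t$, how many of its $D$ terms fall into each of $2^j$ intervals. It follows that a cell of level $j-1$ has at most
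\[
n_j=\min\big\{2^{mD},\,(D+1)^{m2^j}\big\}
\]
subcells of level $j$ that contain a profile.

Let $I=\prod_{j=1}^J\{1,\dots,n_j\}$. A \emph{block of level $j$} consists of all the indices in $I$ with given first $j$ entries. Let $V_\sigma$ be the set of last vertices of $\sigma$-reachable histories. Fix $a\in V_\sigma$, and call a cell occupied if it contains the profile of a reachable history ending at $a$. List the occupied subcells of each occupied cell of level $j-1$, with repetitions so that the list has length $n_j$. Each $i\in I$ then selects an occupied cell of level $J$. Choose a reachable history $h_{a,i}$ ending at $a$ with profile in that cell. By construction,
\begin{equation}
\|p_\sigma(h_{a,i})-p_\sigma(h_{a,i'})\|_\infty\le2^{-j}
\quad\text{if $i,i'$ lie in one block of level $j$.}
\label{eq:blocks}
\end{equation}

Let $X$ be the set of strictly positive probability vectors on $I$, called \emph{beliefs}. For $a,b\in V_\sigma$ and $x\in X$ put
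\[
P_a(x)=\sum_ix_i\,p_\sigma(h_{a,i}),\qquad
\alpha_{ab}(x)=\sum_ix_i\,\sigma(b\mid h_{a,i}),
\]
with the convention $P_a(x)_{t,0}=1$. For a reachable $h$ ending at $a$, choose an index that selects the cell of $p_\sigma(h)$. Let $\omega(h)\in X$ be $1-2^{-J}$ times the point mass at this index plus $2^{-J}$ times the uniform vector. Then
\begin{equation}
\|P_a(\omega(h))-p_\sigma(h)\|_\infty\le2^{1-J}\le m/L.
\label{eq:round}
\end{equation}
Define the update $B_{ab}:X\to X$ by
\[
B_{ab}(x)=\frac1{\alpha_{ab}(x)}\sum_ix_i\,\sigma(b\mid h_{a,i})\,\omega(h_{a,i}b).
\]
If $\alpha_{ab}$ vanishes somewhere, it vanishes on all of $X$, and we let $B_{ab}$ be constantly the uniform vector. From (\ref{eq:rec}) and (\ref{eq:round}), for $1\le k\le D$,
\begin{equation}
\Big|P_a(x)_{t,k}-\sum_b\alpha_{ab}(x)(1-S(b,t))\,P_b(B_{ab}(x))_{t,k-1}\Big|\le\frac mL.
\label{eq:consistent}
\end{equation}

We equip $X$ with Hilbert's metric
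\[
\rho(x,y)=f(x,y)+f(y,x),\qquad f(x,y)=\max_i\ln(x_i/y_i)\ge0.
\]
Nonnegative linear maps preserve coordinatewise inequalities, and rescaling does not affect the formula for $\rho$. So each $B_{ab}$ is nonexpansive. Also, $y\ge e^{-\rho(x,y)}x$, so the total variation distance between $x$ and $y$ is at most $\rho(x,y)$. Hence
\begin{equation}
\|P_a(x)-P_a(y)\|_\infty\le\rho(x,y).
\label{eq:lip}
\end{equation}

\subsubsection{Forgetting at All Scales}

The point of the next proposition is that its bounds do not depend on $J$.

\begin{prop}
\label{P:flow}
There is a nonexpansive map $\Phi:X\to X$ such that:
\begin{enumerate}
\item[(i)] $\|P_a(\Phi(x))-P_a(x)\|_\infty\le234\,ms^3/L$ for all $a\in V_\sigma$ and $x\in X$;
\item[(ii)] every composition of $L$ maps of the form $\Phi\circ B_{ab}$ has an image of diameter at most $m$.
\end{enumerate}
\end{prop}
\emph{Proof.} Products, quotients, logarithms, and inequalities of vectors are coordinatewise.

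\emph{Step 1: the flow.} Let $E_j$ replace each coordinate of a vector by its average over the block of level $j$. Thus $E_J$ is the identity. Put
\[
Q_0=E_0,\qquad Q_j=\tfrac34E_j+\tfrac14Q_{j-1}\quad(1\le j\le J).
\]
These matrices are symmetric and stochastic. For a positive vector $x$, the vector $Q_jx$ is constant on blocks of level $j$, and $Q_jx\ge\frac34E_jx$. Define
\[
r_j(x)=\ln\frac{4Q_jx}{Q_{j-1}x}=\ln\Big(1+\frac{3E_jx}{Q_{j-1}x}\Big).
\]
Since $E_jx\le n_jE_{j-1}x\le\frac43n_jQ_{j-1}x$, we have $0\le r_j(x)\le\lambda_j$, where $\lambda_j=\ln(1+4n_j)\le2+\ln n_j$. The definitions of $n_j$ and $s$ give
\begin{equation}
\lambda_j\le\lambda:=3mD,\qquad
\lambda_j+3\le\min\{4ms2^j,\;3m2^s\}.
\label{eq:lambda}
\end{equation}
Set $\delta=9s/L$, $\delta_0=0$, and $\delta_j=\delta\,(3/2)^{\max\{j-s,0\}}$ for $j\ge1$. The increments $\gamma_j=\delta_{j+1}-\delta_j$ are nonnegative, with $\gamma_0=\delta$ and $\gamma_j=\frac\delta2(3/2)^{j-s}$ for $j\ge s$. Consider the vector field
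\[
\Psi(x)=\sum_{j=1}^J\delta_j\Big[E_{j-1}\big(x\,r_j(x)\big)-x\,r_j(x)+2(Q_{j-1}x-x)\Big].
\]
The first two terms remove mass from a block of level $j$, faster when the block is comparatively heavy, and spread it over the enclosing block.

The field is smooth and homogeneous of degree one on positive vectors. Its coordinates sum to zero, and $\Psi(x)\ge-x\sum_j\delta_j(\lambda_j+2)$. Therefore solutions of $\dot x=\Psi(x)$ that start in $X$ exist and stay in $X$ at all positive times. Let $\Phi$ be the time-one map.

\emph{Step 2: profiles move slowly.} Fix $a,t,k$, and let $\phi_i=q_\sigma(t,k\mid h_{a,i})$. By (\ref{eq:blocks}), $\|E_j\phi-\phi\|_\infty\le2^{-j}$. Induction on $j$ gives $\|Q_j\phi-\phi\|_\infty\le\frac32\,2^{-j}$. For $x\in X$, symmetry of the matrices and (\ref{eq:lambda}) yield
\[
|\langle\phi,\Psi(x)\rangle|\le\sum_{j=1}^J\delta_j2^{1-j}(\lambda_j+3)
\le8\delta ms^2+6\delta m\sum_{j>s}(3/4)^{j-s}\le26\,\delta ms^2.
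\]
Integrating over one unit of time proves (i).

\emph{Step 3: a comparison inequality.} Let $x\le z$ be positive vectors with $x_i=z_i$ at some index $i$. Write $\mu_j=(Q_jx)_i$, $\mu'_j=(Q_jz)_i$, and $g_j=\ln(\mu'_j/\mu_j)$, so that $0\le g_j\le(\mu'_j-\mu_j)/\mu_j$. We claim that
\begin{equation}
\Psi(z)_i-\Psi(x)_i\ge x_i\sum_{j=0}^{J-1}\gamma_jg_j.
\label{eq:compare}
\end{equation}
On the block of level $j-1$ containing $i$, we have $r_j(z)-r_j(x)\ge-g_{j-1}$, because $Q_jz\ge Q_jx$. As $r_j(z)\ge0$, on this block
\[
z\,r_j(z)-x\,r_j(x)\ge x\,\big(r_j(z)-r_j(x)\big)\ge-g_{j-1}\,x.
\]
The average of $x$ over the block is at most $\frac43\mu_{j-1}$. So, in passing from $x$ to $z$, coordinate $i$ of the first term in the $j$-th bracket changes by at least $-\frac43(\mu'_{j-1}-\mu_{j-1})$. The third term changes by exactly $2(\mu'_{j-1}-\mu_{j-1})$. Summed over $j$, these two terms contribute at least
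\[
\tfrac23\sum_{j=1}^J\delta_j(\mu'_{j-1}-\mu_{j-1})\ge\tfrac23\,\delta_J(\mu'_{J-1}-\mu_{J-1})
\]
to the left side of (\ref{eq:compare}). The middle terms contribute
\[
-x_i\sum_{j=1}^J\delta_j(g_j-g_{j-1})=x_i\sum_{j=0}^{J-1}\gamma_jg_j-\delta_Jx_ig_J.
\]
Finally, $\mu_J\ge\frac34x_i$ and $\mu'_J-\mu_J=\frac14(\mu'_{J-1}-\mu_{J-1})$. Hence $x_ig_J\le\frac13(\mu'_{J-1}-\mu_{J-1})$, and (\ref{eq:compare}) follows.

\emph{Step 4: contraction.} Let $x,y$ be two solutions in $X$. At a given time, let $i$ attain the maximum in $f=f(x,y)$, and apply Step~3 with $z=e^fy$. Since $Q_0x=Q_0y$,
\[
g_j=f+\sum_{k=1}^j\big(r_k(y)_i-r_k(x)_i\big)\ge f-j\lambda.
\]
Write $u_+=\max\{u,0\}$. By homogeneity, (\ref{eq:compare}), and $g_j\ge0$,
\[
\frac{\dot x_i}{x_i}-\frac{\dot y_i}{y_i}=\frac{\Psi(x)_i-\Psi(z)_i}{x_i}\le-\sum_{j=0}^{J-1}\gamma_j(f-j\lambda)_+.
\]
This holds for every maximizing index, so it bounds the right derivative of $f(x,y)$. Adding the same bound for $f(y,x)$, the right derivative of $\rho=\rho(x,y)$ satisfies
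\begin{equation}
\dot\rho\le-\sum_{j=0}^{J-1}\gamma_j(\rho-2j\lambda)_+.
\label{eq:decay}
\end{equation}
In particular, $\Phi$ is nonexpansive.

Now follow two beliefs through $L$ maps $\Phi\circ B_{ab}$. They follow the flow for a total time $L$, interrupted by updates that do not increase $\rho$. After the first update, all coordinates are at least $2^{-J}/|I|$, so $\rho\le2\sum_j\ln(2n_j)\le2J\lambda$. By (\ref{eq:decay}), while $\rho\ge2(j+1)\lambda$ it decreases at speed at least $2\lambda\gamma_j$. So the descent from $2(j+2)\lambda$ to $2(j+1)\lambda$ takes time at most $1/\gamma_j$. Apply this for $j=J-2,\dots,s$. After time $\sum_{j\ge s}1/\gamma_j=6/\delta$ we have
\[
\rho\le2(s+1)\lambda\le3(s+1)2^sm.
\]
The term $j=0$ of (\ref{eq:decay}) gives $\dot\rho\le-\delta\rho$. After a further time $3s/\delta$, therefore, $\rho\le3(s+1)2^se^{-3s}m\le m$. The total time is at most $9s/\delta=L$, which proves (ii).\hfill$\Box$

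\subsubsection{Cutting Off the Past}

Distance $m$ is too large for (\ref{eq:lip}) to be useful. The next proposition divides it by $L/8$ while only doubling the window.

\begin{prop}
\label{P:halpern}
Let $\Sigma$ be a finite alphabet and let $F_c:X\to X$, $c\in\Sigma$, be nonexpansive. Suppose that every composition of $L$ of these maps has an image of diameter at most $m$. Then there is a function $\xi$ from left-infinite words over $\Sigma$ to $X$, depending only on the last $2L$ letters, such that
\[
\rho\big(\xi(wc),F_c(\xi(w))\big)\le8m/L\qquad\text{for all words $w$ and letters $c$.}
\]
Moreover, if $F_c$ is constant, then $\xi(wc)$ equals that constant.
\end{prop}
\emph{Proof.} The map $x\mapsto\ln x$ identifies $(X,\rho)$ with $\mathbb R^I$ modulo constant vectors, normed by the largest coordinate minus the smallest. In this proof we use that linear structure, and the supremum norm for functions of words.

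The operator $(\mathcal T\xi)(wc)=F_c(\xi(w))$ is nonexpansive. Let $\zeta(w)$ be the result of applying the maps of the last $L$ letters of $w$, in order, to a fixed base point. For every $n\ge0$, both $(\mathcal T^n\zeta)(w)$ and $\zeta(w)$ lie in the image of this composition. Hence $\|\mathcal T^n\zeta-\zeta\|\le m$. Define
\[
\xi_0=\zeta,\qquad\xi_k=\theta_k\zeta+(1-\theta_k)\mathcal T\xi_{k-1},\qquad\theta_k=\frac2{k+2}.
\]
Then $\xi_k$ depends on the last $L+k$ letters. Induction on $k$ gives $\|\xi_k-\mathcal T^k\zeta\|\le m$, and so $\|\mathcal T\xi_k-\zeta\|\le2m$.

Put $\Delta_k=\|\xi_k-\xi_{k-1}\|$. We have $\Delta_1\le m/3$ and
\[
\xi_{k+1}-\xi_k=(1-\theta_{k+1})(\mathcal T\xi_k-\mathcal T\xi_{k-1})+(\theta_k-\theta_{k+1})(\mathcal T\xi_{k-1}-\zeta).
\]
Thus $(k+2)(k+3)\Delta_{k+1}\le(k+1)(k+2)\Delta_k+4m$, which gives $(k+1)(k+2)\Delta_k\le4km$. Consequently
\[
\|\mathcal T\xi_L-\xi_L\|\le2m\theta_{L+1}+\Delta_{L+1}\le\frac{8m}{L+3}.
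\]
Take $\xi=\xi_L$. If $F_c$ is constant, then both $\zeta$ and $\mathcal T\xi_{L-1}$ take that constant value at $wc$, and so does $\xi$.\hfill$\Box$

\subsection{Analysis of the Strategy}
\label{ss:analysis}

\emph{Proof of Theorem~\ref{T:upper}.} Let $\Sigma=(V_\sigma\times V_\sigma)\cup\{\#\}$. Put $F_{(a,b)}=\Phi\circ B_{ab}$, and let $F_\#$ be the constant $\omega(h_0)$. A composition involving $F_\#$ is constant, and the others are covered by Proposition~\ref{P:flow}. So Proposition~\ref{P:halpern} provides a function $\xi$. For a history $h=a_0a_1\cdots a_n$ in $V_\sigma$ define
\[
x_h=\xi\big(\cdots\#\#(a_0,a_1)\cdots(a_{n-1},a_n)\big),\qquad
\tau(b\mid h)=\alpha_{a_nb}(x_h).
\]
This is a mixture of distributions used by $\sigma$ at $a_n$, so $\tau$ follows arcs and stays in $V_\sigma$. It has history length $2L+1\le l$.

Let $h$ end at $a$. By (\ref{eq:lip}) and the two propositions,
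\[
\|P_b(x_{hb})-P_b(B_{ab}(x_h))\|_\infty\le(8m+234\,ms^3)/L.
\]
Together with (\ref{eq:consistent}), this gives
\[
\Big|P_a(x_h)_{t,k}-\sum_b\tau(b\mid h)(1-S(b,t))P_b(x_{hb})_{t,k-1}\Big|\le\frac{243\,ms^3}L.
\]
Compare this with (\ref{eq:rec}) for $\tau$. By induction on $k$, for all $\tau$-reachable $h$,
\[
|q_\tau(t,k\mid h)-P_a(x_h)_{t,k}|\le243\,kms^3/L.
\]
The vector $P_a(x_h)$ is a convex combination of profiles of $\sigma$. Since $k\le D$ and $L\ge l/4$, claim (i) follows. At the initial history $x_{a_0}=\omega(h_0)$, so by (\ref{eq:round}) the error in (ii) is at most $244\,mDs^3/L\le\varepsilon_l$. The bound on exposures follows from (i). The bound on $W_l-W$ follows because each $U_t$ is nondecreasing with slope at most $M$.\hfill$\Box$

\section{Finding Settings That Require Long Histories}
\label{S:lower}

In this section we prove Theorem~\ref{T:lower}. We treat in turn the dependence on the history length (Section~\ref{ss:triangle}), on the number of targets (Section~\ref{ss:code}), and on the penetration times (Section~\ref{ss:stretch}).

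\subsection{Three Fully Connected Vertices}
\label{ss:triangle}

The \emph{triangle} is the complete graph with loops on $\{a,b,c\}$, with local sensing, $d(a)=1$, and $d(b)=d(c)=2$. Consider the strategy that moves to $a$ with probability $1/2$, and otherwise moves to $b$ at odd turns and to $c$ at even turns. This \emph{clock strategy} is modular in the sense of~\cite{BHKRA}. All its exposures equal $1/2$. Theorem~\ref{T:lower}(a) therefore follows from the next proposition, which shows that the parity can be forgotten only slowly.

\begin{prop}
\label{P:triangle}
If a strategy of history length $l$ on the triangle has all exposures at most $\frac12+\epsilon$, where $\epsilon\ge0$, then $\epsilon\ge\frac1{25(l+4)}$.
\end{prop}
\emph{Proof.} We may assume $\epsilon\le1/50$. Put $\pi=\frac12-\epsilon$. Let $\alpha(h),\beta(h),\gamma(h)$ be the probabilities of moving to $a,b,c$ after a reachable $h$. Target $a$ forces $\alpha\ge\pi$, and target $b$ forces
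\begin{equation}
\alpha(h)(1-\beta(ha))+\gamma(h)(1-\beta(hc))\le\pi+2\epsilon.
\label{eq:tri0}
\end{equation}
Substituting $1-\beta\ge\pi+\gamma$, and arguing symmetrically for target $c$, we get
\begin{align}
\alpha(h)\gamma(ha)+\gamma(h)\gamma(hc)&\le\pi\beta(h)+2\epsilon,\label{eq:tri1}\\
\alpha(h)\beta(ha)+\beta(h)\beta(hb)&\le\pi\gamma(h)+2\epsilon.\label{eq:tri2}
\end{align}
Hence a move to $a$ increases $\min\{\beta,\gamma\}$ by at most $2\epsilon/\pi\le5\epsilon$.

Let $h$ be any reachable history ending with $l$ copies of $a$. The strategy is the same at $h$ and at $ha$. So the left side of (\ref{eq:tri0}) is at least
\[
\alpha(h)(1-\beta(h))+\gamma(h)\pi\ge\pi(2-2\beta(h)-\pi).
\]
If $\beta(h)<1/5$, this exceeds $0.48\cdot1.1>0.52\ge\pi+2\epsilon$, which is impossible. Thus $\beta(h)\ge1/5$, and symmetrically $\gamma(h)\ge1/5$.

Adding (\ref{eq:tri1}) and (\ref{eq:tri2}) at such an $h$ gives $\beta(h)\beta(hb)\le4\epsilon$, so $\beta(hb)\le20\epsilon$. The history $hba^l$ is reachable and again ends with $l$ copies of $a$. Evaluating $\min\{\beta,\gamma\}$ there gives $1/5\le20\epsilon+5l\epsilon$.\hfill$\Box$

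\subsection{Many Targets}
\label{ss:code}

We now make the patroller carry a word of an error-correcting code. As before, the word can fade only slowly. In addition, the patroller must sometimes announce one of its bits. A correct announcement undoes part of the fading, and this can be repeated a number of times proportional to the length of the word.

\subsubsection{The Setting}

Let $N\ge40$ be even, and index coordinates by $\mathbb Z_N$. Choose $C\subseteq\{0,1\}^N$ with $|C|\ge e^{N/8}$ and pairwise Hamming distances at least $N/4$. Gilbert's greedy choice~\cite{Gilbert} provides such a set, since by Hoeffding's inequality a ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. Fix a cyclic order $c\mapsto c^+$ on $C$ and a word $c^\circ\in C$. The vertices form three classes, where $c\in C$, $k\in\mathbb Z_N$, and $p,\beta\in\{0,1\}$:
\[
\mathsf R=\{r_\bot\}\cup\{r_{c,p}\},\qquad
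\mathsf K=\{w_c\}\cup\{[k,*]\},\qquad
\mathsf Q=\{[c]\}\cup\{[k,\beta]\}.
\]
A move to $r_{c,p}$ \emph{reveals} $c$. The bracketed vertices are \emph{hubs}, and each has a position and a list of words. Hub $[k,*]$ has position $k$ and list $C$. Hub $[k,\beta]$ has position $k$ and list $\{c\in C:c_k=\beta\}$. Hub $[c]$ has position $0$ and list $\{c\}$. The arcs lead:
\begin{itemize}
\item from a hub at position $k$ to $[k+1,*]$, $[k+1,0]$, $[k+1,1]$, and to $r_{c,\,k\bmod2}$ for each $c$ in its list;
\item from $w_c$ to $r_\bot$, $w_{c^+}$, and $[c]$;
\item from each vertex of $\mathsf R$ to $r_\bot$, $w_{c^\circ}$, and $[c^\circ]$.
\end{itemize}
There are $4N+3$ targets.
\begin{itemize}
\item Each of three \emph{class targets} has penetration time $1$ and is sensed exactly from the vertices of its class.
\item Each \emph{bit target} $(j,\beta,\mathsf X)$, with $j\in\mathbb Z_N$, $\beta\in\{0,1\}$, and $\mathsf X\in\{\mathsf K,\mathsf Q\}$, has penetration time $2$. It is sensed from all vertices except those of $\mathsf X$ and the vertices $r_{c,p}$ with $c_j\oplus p=\beta$.
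\end{itemize}

An attack on $(j,\beta,\mathsf X)$ launched at a hub with position $k$ succeeds in exactly three cases. With $\beta'=\beta\oplus(k\bmod2)$, the next two moves must be:
\begin{enumerate}
\item a move revealing a word with $c_j=\beta'$, then a move into $\mathsf X$;
\item a move into $\mathsf X$, then a move revealing a word with $c_j\ne\beta'$; or
\item two moves into $\mathsf X$.
\end{enumerate}

Consider the following strategy, started at $r_\bot$. Outside the hubs it chooses uniformly among the three successors. At a hub with position $k$ it recalls the last vertex $[c]$ visited, and chooses uniformly among $r_{c,\,k\bmod2}$, $[k+1,*]$, and $[k+1,c_{k+1}]$. Class targets have exposure $2/3$. At a hub, exactly one of cases 1 and 2 is possible, so an attack on a bit target succeeds with probability $2/9$. Elsewhere, success requires a move into $\mathsf X$ followed by a move into $\mathsf X\cup\mathsf R$, so its probability is at most $2/9$.

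\subsubsection{The Lower Bound}

\begin{prop}
\label{P:code}
Let $l\ge N^2$ and $\epsilon>0$. If a strategy of history length $l$ has exposure at most $\frac23+\epsilon$ on class targets and at most $\frac29+\epsilon$ on bit targets, then $\epsilon\ge N/(2\cdot10^5\,l)$.
\end{prop}
\emph{Proof.} Put $\eta=27\epsilon$. If $N\eta>1/3000$, the claim follows from $l\ge N^2$. So assume $N\eta\le1/3000$.

\emph{Step 1: bits change slowly.} After each reachable history, each class has probability at least $\frac13-\epsilon>0$. For a reachable $h$ ending at a hub, let $x_j(h)$ be the probability that the next move reveals a word with $j$-th bit $1$, given that it reveals a word. Let $h'$ be $h$ followed by the next move, conditioned to lie in $\mathsf X\in\{\mathsf K,\mathsf Q\}$. It also ends at a hub. For $\beta'=1$, the three cases above give
\[
\big(\tfrac13-\epsilon\big)^2\big(x_j(h)+(1-\mathbb E\,x_j(h'))+1\big)\le\tfrac29+\epsilon.
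\]
The first factor is at least $\frac19-\frac23\epsilon$ and the second is at most $3$. So the second is at most $2+27\epsilon$. Using also $\beta'=0$, we obtain
\begin{equation}
|\mathbb E\,x_j(h')-x_j(h)|\le\eta.
\label{eq:copy}
\end{equation}
A hub has a single successor in $\mathsf K$, so for $\mathsf X=\mathsf K$ no expectation is needed. Define
\[
\nu(c,h)=\frac1N\sum_j|x_j(h)-c_j|.
\]
This is the expected relative Hamming distance between $c$ and the revealed word. Each summand is affine in $x_j(h)\in[0,1]$. At a hub whose list omits $c$, we have $\nu(c,h)\ge1/4$.

\emph{Step 2: one round.} For each $c\in C$ fix a reachable history $h_c$ ending at $[c]$. One is obtained by a move into $\mathsf R$, a suitable number of moves into $\mathsf K$, and a move into $\mathsf Q$. Given a sequence $u$ of hubs, say that $c$ \emph{survives} $u$ if $h_cu$ is reachable and $\nu(c,h_cu)\le1/10$. Every word survives the empty sequence. We claim that any $u$ with a survivor can be extended by at least $1/(90\eta)$ hubs so that at least a fraction $1/100$ of its survivors still survive.

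First append $\lfloor1/(90\eta)\rfloor$ moves into $\mathsf K$. Fix a survivor $c$ of $u$ and let $h$ be its resulting history. By (\ref{eq:copy}), $\nu:=\nu(c,h)\le\frac1{10}+\frac1{90}=\frac19$. Now fix $k\in\mathbb Z_N$. Append fewer than $N$ further moves into $\mathsf K$ to reach position $k-1$, and condition on the next move being into $\mathsf Q$. Let $\pi$ be the conditional probability of moving to $[k,1-c_k]$. At $[k,\beta]$ we have $x_k=\beta$. Applying (\ref{eq:copy}) to these at most $N$ moves therefore gives
\[
\pi\ge|x_k(h)-c_k|-N\eta.
\]
It also shows that the expected final value of $\nu(c,\cdot)$ is at most $\nu+N\eta<1/8$. This value is at least $1/4$ at $[k,1-c_k]$. Hence $\pi<1$, so the move to $[k,c_k]$ has positive probability. The value $\nu_k$ after that move satisfies $(1-\pi)\nu_k+\pi/4\le\nu+N\eta$. In particular $\nu_k<1/8$, and thus
\[
\nu_k\le\nu+N\eta-\frac\pi8\le\nu-\frac{|x_k(h)-c_k|}8+2N\eta.
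\]
The average of $\nu_k$ over $k$ is at most $\frac78\cdot\frac19+\frac2{3000}<0.098$. By Markov's inequality, $\nu_k\le1/10$ for at least $N/50$ values of $k$.

The extension of $u$ depends on $c$ and $k$ only through the pair $(k,c_k)$. There are $2N$ possible pairs, and each survivor of $u$ survives at least $N/50$ of the corresponding extensions. One extension therefore retains at least $1/100$ of the survivors, as claimed.

\emph{Step 3: iteration.} Perform $\lfloor N/40\rfloor\ge N/80$ rounds. The resulting sequence $u$ has length at least $N/(7200\eta)$ and at least $e^{N/8}100^{-N/40}>1$ survivors. Take two of them, $c\ne c'$. If $u$ had length at least $l$, the strategy would be the same at $h_cu$ and $h_{c'}u$. The triangle inequality would then give
\[
\tfrac14\le\nu(c,h_cu)+\nu(c',h_{c'}u)\le\tfrac15,
\]
which is false. Hence $l>N/(7200\eta)=N/(194400\,\epsilon)$.\hfill$\Box$

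\subsection{Long Penetration Times}
\label{ss:stretch}

\emph{Proof of Theorem~\ref{T:lower}(b).} If $m<163$, take the triangle with unit values. Otherwise take the setting of Section~\ref{ss:code} with the largest even $N$ such that $4N+3\le m$, so that $N\ge\max\{40,m/5\}$. Give value $1/3$ to class targets and value $1$ to bit targets. Then $W\le2/9$. By Propositions~\ref{P:triangle} and~\ref{P:code}, there is an absolute constant $c_1>0$ such that, in both cases, $W_{l'}-W\ge c_1m/l'$ for all $l'\ge m^2$.

Let $g=\lfloor D/2\rfloor\ge D/3$. Replace each vertex $a$ by a directed path $a^1,\dots,a^g$, and each arc $(a,b)$ by $(a^g,b^1)$. Let $a^1$ sense what $a$ sensed, let the other copies sense nothing, and multiply all penetration times by $g$. Local sensing remains local.

The patroller makes choices only at the vertices $a^g$. From any copy of $a$, the next $gk$ turns contain exactly $k$ arrivals at first copies. So strategies of either setting induce strategies of the other with the same exposures. A strategy of history length $l$ in the new setting induces one of history length $l'=\lceil l/g\rceil+1$ in the old. For $l\ge m^2D$ we have $m^2\le l'\le9l/D$, and the theorem follows with $c_0=c_1/9$.\hfill$\Box$

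\section{Extending the Results}
\label{S:ext}

Theorem~\ref{T:upper} approximates detection probabilities and does not use the agents' values. In this section we apply it to arbitrary preferences (Section~\ref{ss:pref}) and to richer settings (Section~\ref{ss:richer}).

\subsection{Arbitrary Preferences}
\label{ss:pref}

We use the leader-follower formulation of~\cite{BGA09}. The intruder chooses either \emph{stay-out}, with utility $0$, or \emph{enter-when}$(t,h)$ for a reachable $h$, with both agents' payoffs evaluated conditionally on $h$. Ties are broken in favor of the patroller. An action is an \emph{$\eta$-best response} if no other action improves the intruder's utility by more than $\eta$.

\begin{prop}
Fix any strategy $\sigma$ and a best response to it. For every $l\ge1$ there are a strategy $\tau$ of history length $l$ and a $2M\varepsilon_l$-best response to $\tau$ under which the patroller's loss is larger by at most $\varepsilon_l\max_tv_{\mathbf p}(t)$.
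\end{prop}
\emph{Proof.} Theorem~\ref{T:upper} always gives $W(\tau)\le W(\sigma)+M\varepsilon_l$. If the response is \emph{stay-out}, then $W(\sigma)\le0$, and \emph{stay-out} serves for $\tau$ as well. If it is \emph{enter-when}$(t,h)$, its utility is $W(\sigma)$. Apply the theorem with $h_0=h$. By part (ii), an attack on $t$ at the initial history of $\tau$ has the same success probability up to $\varepsilon_l$. Its utility is therefore at least $W(\sigma)-M\varepsilon_l$, where $W(\sigma)\ge0$. Both claims follow.\hfill$\Box$

For exact best responses, the margin of deterrence matters.

\begin{prop}
If $W<0$, then for every $l>1000\,MmDs^3/|W|$ some strategy of history length $l$ makes \emph{stay-out} the unique best response, and is therefore optimal. In contrast, on the triangle with unit values and $\kappa=1$, the unrestricted leader-follower loss is $0$, while every strategy with bounded history loses more than $1/2$.
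\end{prop}
\emph{Proof.} In the first case $W_l\le W+M\varepsilon_l<0$. In the second, $U_t(q)=2q-1$, so \emph{stay-out} is a best response to the clock strategy. By Proposition~\ref{P:triangle}, every strategy with bounded history admits an attack with $q>1/2$. Every best response to it is then such an attack.\hfill$\Box$

\subsection{Richer Settings}
\label{ss:richer}

Two further extensions proposed in~\cite{BGA09} need no new argument.
\begin{description}
\item[Uncertain penetration times] Suppose that $d(t)$ is random, at most $D$, and independent of the patrol. The success probability of an attack is then a fixed convex combination of coordinates of the profile. By Theorem~\ref{T:upper}(i), exposures again grow by at most $\varepsilon_l$.
\item[Multiple robots] A centrally controlled team is a single patroller on the graph of joint positions. As $\varepsilon_l$ does not depend on the graph, the same bound holds for any number of robots, with a history consisting of joint positions.
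\end{description}

\section{Conclusions}
\label{S:concl}

We have shown that restricting a patroller to its last $l$ vertices raises exposures by $O(mD\log^3(2D)/l)$ on every graph. With general sensing and $l\ge m^2D$, this is optimal in the worst case up to the logarithmic factor. The finite games of~\cite{BGA09} thus approximate the unrestricted game at a rate that is independent of the size of the environment, although they need not reach it.

Two questions remain. One is whether the factor $\log^3(2D)$ can be removed. The other is the exact dependence on the number of targets under local sensing, for which our lower bound is only of order $D/l$.

\end{document}
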